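\documentclass[a4paper,11pt]{amsart}

\usepackage{a4wide,amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tM}{\tilde{M}}
\DeclareMathOperator{\clip}{clip}

\title[Stability of stochastic Volterra equations]{Stability of stochastic Volterra equations:\\ sharp diffusion kernels and a converse theorem}
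\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We prove that a stochastic Volterra equation (SVE) with continuous coefficients of linear growth is stable under perturbations of its kernels and coefficients if and only if pathwise uniqueness holds. The drift kernels need only converge in $L^1$, and our condition on the diffusion kernels is necessary as well as sufficient. Without uniqueness, we determine all limits in law of approximating equations: they are exactly the weak solutions, and each of them is reached by neural SVEs of the same dimension.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic Volterra equations (SVEs) describe random dynamics with memory, rough volatility being a prominent example. To simulate such an equation, or to learn it from data, one replaces its kernels and coefficients by simpler functions, such as sums of exponentials or neural networks. A stability theorem is needed to know that the solution then changes only a little.

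For ordinary stochastic differential equations with continuous coefficients, Kaneko and Nakao \cite{KN88} showed that pathwise uniqueness implies stability. Bergerhausen, Pr\"omel and Scheffels \cite[Theorem~2.3]{BPS24} extended this to SVEs and deduced the universality of neural SVEs for uniquely solvable equations. They assume uniform H\"older-type bounds on the kernels in $L^{1+\varepsilon}$ and $L^{2+\varepsilon}$, high moments of the initial value, and uniqueness for all approximating equations. Bergerhausen and Pr\"omel \cite{BP26} recently treated distribution-dependent coefficients and non-convolution kernels under bounds of the same type. Stability in law appears in the weak existence theory, see \cite{ACLP21} for the $L^p$-topology on paths and \cite{PS23} for the uniform one. For Lipschitz coefficients, estimates in H\"older norms are given in \cite{CKP26}. All of these results provide sufficient conditions. They leave open whether uniqueness is needed, and which solutions can be approximated in its absence. This matters in practice, as pathwise uniqueness is now known to fail for the rough Heston model \cite{Hub26,Neu26,XZ26}.

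In this paper we answer both questions for the equations considered in \cite{BPS24}. We first prove the stability theorem under much weaker hypotheses (Theorem~\ref{thm:stability}). The drift kernels only have to converge in $L^1$. The diffusion kernels only have to be such that the conclusion holds for the coefficients $\mu=0$, $\sigma=1$, which is clearly necessary. Convergence holds in $L^p$ whenever the initial value is in $L^p$, for any $p>0$, and the approximating equations may have many solutions.

Our main result goes in the opposite direction. \emph{Every} weak solution of an SVE with continuous coefficients is the limit in law of solutions to neural SVEs whose kernels and coefficients converge to the given ones (Theorem~\ref{thm:limits}). It follows that stability is \emph{equivalent} to pathwise uniqueness, and stability in law to uniqueness in law (Theorem~\ref{thm:equivalence}). It also follows that the universality of neural SVEs requires no uniqueness assumption (Corollary~\ref{cor:neural}); compare \cite[Remark~2.7]{BPS24} and, for neural SDEs, \cite{KPT25}.

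The stability theorem rests on a maximal inequality that we derive from Talagrand's majorizing measure theorem \cite{Tal14}, and on the convergence criterion of Gy\"ongy and Krylov \cite{GK96}. Other maximal inequalities for stochastic convolutions can be found in \cite{Pan25} and, also by chaining, in \cite{VvW26}. The difficulty in the converse is that a weak solution may choose among several continuations by looking at its whole past and at extra randomness, whereas the coefficients see only the present state. We add a delayed spike of small mass to the drift kernel. It allows a small change of the drift to hold the state near one of finitely many points, each of which encodes a discretized history. Storing discrete information in the digits of a real variable is familiar from analog computation, see e.g.\ \cite{SS95}. We also borrow the idea of extracting auxiliary randomness from an early increment, cf.\ \cite{BL18}, and an argument of Cherny \cite{Che02}.

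\smallskip

\noindent\textbf{Organization of the paper:} Section~\ref{sec:results} contains the setting and the results, and Section~\ref{sec:examples} illustrates their scope. The stability theorem is proved in Appendix~\ref{app:stability}, and the converse and its consequences in Appendix~\ref{app:converse}.

\section{Stability of stochastic Volterra equations}\label{sec:results}

Fix $T\in(0,\infty)$, $d,m\in\N$ and a probability measure $\nu$ on $\R^d$. A \textit{set-up} is a filtered probability space satisfying the usual conditions, together with an $m$-dimensional $(\cF_t)$-Brownian motion $B$ and an $\cF_0$-measurable random variable $\xi$ with law $\nu$. We study the SVE
\begin{equation}\label{eq:SVE}
  X_t=\xi g(t)+\int_0^tK_\mu(t-s)\mu(s,X_s)\dd s+\int_0^tK_\sigma(t-s)\sigma(s,X_s)\dd B_s,\quad t\in[0,T],
\end{equation}
and call $D=(g,K_\mu,K_\sigma,\mu,\sigma)$ its \textit{data}. A (weak) \textit{solution} for $D$ is a continuous adapted process on some set-up that satisfies \eqref{eq:SVE}. Its \textit{martingale part} is $M:=\int_0^\cdot\sigma(s,X_s)\dd B_s$. It is \textit{strong} if it is adapted to the augmented filtration of $(\xi,B)$. \textit{Pathwise uniqueness} means that no set-up carries two different solutions, and \textit{uniqueness in law} that $(\xi,X)$ has the same law for all solutions.

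We use the maximum norm $|\cdot|$ for vectors and matrices, so the closed ball $\ball(x,\rho)$ is a cube. The norm of $L^p(0,T)$ is $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum over $[0,T]$. Kernels vanish on $(-\infty,0)$, and we abbreviate $(K*f)_t=\int_0^tK(t-s)f_s\dd s$ and $(K*\d M)_t=\int_0^tK(t-s)\dd M_s$.

\subsection{The stability theorem}

Let $W$ be a scalar Brownian motion. We denote by $\cG$ the space of all $K\in L^2(0,T)$ for which the Gaussian process $G^K:=K*\d W$ has a continuous modification, and set
\begin{equation*}
  \|K\|_{\cG}:=\E\big[\|G^K\|_\infty\big].
\end{equation*}
This norm is finite by Fernique's theorem, and $\|K\|_2\le\sqrt{\pi/2}\,\|K\|_\cG$. All data in this paper satisfy the following assumption.

\begin{assumption}\label{ass:data}
  We have $g\in C([0,T];\R)$, $K_\mu\in L^1(0,T)$ and $K_\sigma\in\cG$. The functions $\mu\colon[0,T]\times\R^d\to\R^d$ and $\sigma\colon[0,T]\times\R^d\to\R^{d\times m}$ are Borel, continuous in $x$, and $|\mu(t,x)|+|\sigma(t,x)|\le C_D(1+|x|)$ for some constant $C_D$.
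\end{assumption}

We call the data \textit{continuous} if $\mu,\sigma$ are jointly continuous, and \textit{Lipschitz} if $\mu,\sigma$ are Lipschitz in $x$, uniformly in $t$. For $D_n=(g_n,K_{\mu,n},K_{\sigma,n},\mu_n,\sigma_n)$ we write $D_n\to D$ if the next assumption holds.

\begin{assumption}\label{ass:convergence}
  The constants $C_{D_n}$ are bounded, and
  \begin{enumerate}
    \item[(i)] $\|g_n-g\|_\infty+\|K_{\mu,n}-K_\mu\|_1+\|K_{\sigma,n}-K_\sigma\|_\cG\to0$;
    \item[(ii)] for every $R>0$, the functions $t\mapsto\sup_{|x|\le R}\big(|\mu_n-\mu|+|\sigma_n-\sigma|\big)(t,x)$ tend to zero in Lebesgue measure.
  \end{enumerate}
\end{assumption}

If the convergence in (ii) is uniform in $t$, as it is in \cite{BPS24}, we write $D_n\rightrightarrows D$. Convergence of processes always refers to the norm $\|\cdot\|_\infty$.

\begin{theorem}\label{thm:stability}
  Suppose that $D_n\to D$, and let $X^n$ be any solution for $D_n$, $n\in\N$.
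  \begin{enumerate}
    \item[(i)] The laws of $(\xi,B,X^n)$ are tight, and each limit point is the law of $(\xi,B,X)$ for a solution $X$ for $D$.
    \item[(ii)] If pathwise uniqueness holds for $D$, then every set-up carries a strong solution $X$ for $D$. If all $X^n$ are defined on that set-up, then $X^n\to X$ in probability, and
    \begin{equation*}
      \lim_{n\to\infty}\E\bigg[\sup_{t\in[0,T]}|X^n_t-X_t|^p\bigg]=0\quad\text{for every }p\in(0,\infty)\text{ with }\E[|\xi|^p]<\infty.
    \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  The proof is given in Appendix~\ref{app:stability}.
\end{proof}

\begin{remark}
  The condition on the diffusion kernels is necessary. For $d=m=1$, $\xi=0$, $\mu_n=\mu=0$ and $\sigma_n=\sigma=1$, solutions exist only if $K_\sigma,K_{\sigma,n}\in\cG$, and then $\E[\|X^n-X\|_\infty]=\|K_{\sigma,n}-K_\sigma\|_\cG$. The moment condition is necessary too, since $X^n-X=\xi(g_n-g)$ if all coefficients vanish. We do not claim that $L^1$-convergence of the drift kernels is necessary.
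\end{remark}

\subsection{The converse}

Fix as activation function either the ReLU $x\mapsto x^+$ or the LipSwish function $x\mapsto0.909\,x/(1+e^{-x})$ used in \cite{BPS24}. We call data \textit{neural} if all five functions are feedforward networks, of any width and depth, with this activation. Neural data are Lipschitz, so they have a unique solution on every set-up, and it is strong (Lemma~\ref{lem:moments}). The next theorem shows that every limit allowed by Theorem~\ref{thm:stability}(i) for the pair $(\xi,X^n)$ does occur.

\begin{theorem}\label{thm:limits}
  Let $D$ be continuous, and let $X$ be any solution for $D$, with martingale part $M$. There are neural data $D_n\rightrightarrows D$ whose solutions $X^n$ and martingale parts $M^n$ satisfy
  \begin{equation*}
    (\xi,X^n,M^n)\to(\xi,X,M)\quad\text{in law}.
  \end{equation*}
  If $m\le d$, they can be chosen such that $(\xi,B,X^n,M^n)\to(\xi,B,X,M)$ in law.
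\end{theorem}

\begin{theorem}\label{thm:equivalence}
  For continuous data $D$, the following are equivalent:
  \begin{enumerate}
    \item[(a)] pathwise uniqueness holds for $D$;
    \item[(b)] whenever $D_n\to D$, any solutions $X^n$ for $D_n$ on a common set-up converge in probability;
    \item[(c)] statement (b) holds for all neural data $D_n\rightrightarrows D$.
  \end{enumerate}
  The equivalence remains true with uniqueness in law in (a), and convergence in law of $(\xi,X^n)$ in (b) and (c).
\end{theorem}

\begin{proof}
  Both theorems are proved in Appendix~\ref{app:converse}.
\end{proof}

\begin{remark}
  Our construction perturbs the kernels as well as the coefficients. The drift kernels it produces converge in $L^1$, but need not obey the uniform bound of \cite[Assumption~2.1(i)]{BPS24}. We do not decide whether stability under a narrower class of perturbations, for instance with fixed kernels, already implies pathwise uniqueness.
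\end{remark}

\subsection{Universality of neural SVEs}

Following \cite{BPS24}, a \textit{neural SVE with latent dimension} $d_h$ consists of linear maps $L\colon\R^d\to\R^{d_h}$ and $\Pi\colon\R^{d_h}\to\R^d$ and of neural data in dimension $d_h$. Its output is $\Pi Z$, where $Z$ is the solution with $L\xi$ in place of $\xi$.

\begin{corollary}\label{cor:neural}
  Let $X$ be a solution for continuous data, and let $\E[|\xi|^p]<\infty$ for some $p\ge1$.
  \begin{enumerate}
    \item[(i)] For every $d_h\ge d$, the law of $X$ is a limit, in the $p$-Wasserstein distance on $C([0,T];\R^d)$, of laws of outputs of neural SVEs with latent dimension $d_h$.
    \item[(ii)] Let $d_h\ge\max\{d,m\}$. The infimum of $\E[\|\Pi Z-X\|_\infty^p]$ over all neural SVEs with latent dimension $d_h$, driven by the same $(\xi,B)$ as $X$, is zero if and only if $X$ is strong.
  \end{enumerate}
\end{corollary}

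\begin{proof}
  The proof is given at the end of Appendix~\ref{app:converse}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Kernels with H\"older-type bounds}

Theorem~\ref{thm:stability} contains \cite[Theorem~2.3]{BPS24}, where uniqueness is understood, as in the proof given there, as pathwise uniqueness. Indeed, the assumptions of that theorem give $\|K_{\sigma,n}-K_\sigma\|_2\to0$ and, by H\"older's inequality, $\E[|G^K_t-G^K_s|^2]\le C|t-s|^{2\gamma}$ for all $K=K_{\sigma,n}$, hence also for $K=K_\sigma$. For $K=K_{\sigma,n}-K_\sigma$ we get
\begin{equation*}
  \E[|G^K_t-G^K_s|^2]\le4\min\{C|t-s|^{2\gamma},\|K\|_2^2\}\le C'\|K\|_2|t-s|^\gamma .
\end{equation*}
Kolmogorov's criterion, with high Gaussian moments, yields $\|K\|_\cG\le C''\|K\|_2^{1/2}\to0$. The same criterion shows that the $L^p$-solutions of \cite{BPS24} have continuous modifications, and our solutions are $L^p$-solutions by Lemma~\ref{lem:moments}.

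\subsection{Kernels with Hurst index zero}

Let $K(t)=t^{-1/2}(\log(c/t))^{-\beta}$ with $\beta>1$ and $c\ge e^{2\beta}T$. As $K$ is decreasing,
\begin{equation*}
  \E[|G^K_{t+h}-G^K_t|^2]\le2\int_0^hK(s)^2\dd s\le C(\log(c/h))^{1-2\beta}.
\end{equation*}
Dudley's entropy integral is therefore finite, and $K\in\cG$. This kernel lies in no space $L^{2+\varepsilon}$, so it is not covered by \cite{BPS24,BP26}.

\subsection{The rough Heston equation}

Take $d=m=1$, $g=1$, $K_\mu(t)=K_\sigma(t)=t^{-\alpha}$ with $\alpha\in(0,1/2)$, $\mu(t,x)=2-x$, $\sigma(t,x)=\sqrt{|x|}$ and a constant $\xi>0$. Pathwise uniqueness fails by \cite{Hub26}. By Theorem~\ref{thm:equivalence}, there are neural data $D_n\rightrightarrows D$ whose solutions do not converge in probability. By Theorem~\ref{thm:limits}, the joint law of any solution and its noise is nevertheless a limit of the corresponding laws for one-dimensional neural SVEs.

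\subsection{The condition \texorpdfstring{$m\le d$}{m <= d}}

The last assertion of Theorem~\ref{thm:limits} fails for $d=1$ and $m=2$. Let $T=2$, $\xi=0$, $K_\mu=1$, $K_\sigma=0$, $\mu(t,x)=\sqrt{|x|}$ and $\sigma=(1,0)$. Then $X_t=\one_{\{B^2_1>0\}}((t-1)^+)^2/4$ is a solution. Given Lipschitz data $D_n\rightrightarrows D$, write $\sigma_n=s_nu_n$, where $s_n$ is the Euclidean norm of $\sigma_n$ and $u_n$ is a Borel field of unit vectors. Then $X^n$ solves a Lipschitz equation driven by the Brownian motion $\int u_n(t,X^n_t)\dd B_t$. It is thus independent of the orthogonal Brownian motion $\int u_n^\perp(t,X_t^n)\dd B_t$, which tends to $B^2$ in probability. So every limit of $X^n$ is independent of $B^2$, whereas $X$ is not.

\appendix

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

If $K$ is right-continuous and of bounded variation, we let $\d K$ include the atom $K(0)$ at zero, and write $|K|_{BV}$ for its total variation on $[0,T]$. For continuous $f$ with $f_0=0$, the function $(K*\d f)_t:=\int_{[0,t]}f_{t-s}\dd K(s)$ is continuous, and
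\begin{equation}\label{eq:BV}
  |(K*\d f)_t|\le|K|_{BV}\sup_{s\le t}|f_s| .
\end{equation}
For continuous local martingales this agrees with the stochastic convolution, by integration by parts. In particular $K\in\cG$.

\begin{lemma}\label{lem:kernels}
  \begin{enumerate}
    \item[(i)] If $\sup_n|K_n|_{BV}<\infty$ and $\|K_n\|_1\to0$, then $\|K_n\|_\cG\to0$.
    \item[(ii)] If $\Gamma\in L^1(0,T)$ and $K\in\cG$, then $\Gamma*K\in\cG$ and $\|\Gamma*K\|_\cG\le\|\Gamma\|_1\|K\|_\cG$.
    \item[(iii)] The continuous piecewise affine functions are dense in $\cG$. So are the step functions on dyadic partitions of $[0,T]$ whose first value is nonzero.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) We have $\|K_n*\d f\|_\infty\to0$ for $f\in C^1$ with $f_0=0$, hence by \eqref{eq:BV} for all continuous $f$ with $f_0=0$. Take $f=W$ and use dominated convergence.

  (ii) The stochastic Fubini theorem gives $G^{\Gamma*K}=\Gamma*G^K$.

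  (iii) Let $\Gamma_\delta=\delta^{-1}\one_{[0,\delta]}$. Since $G^K$ is continuous and starts at zero, $\Gamma_\delta*G^K\to G^K$ uniformly as $\delta\to0$. So $\Gamma_\delta*K\to K$ in $\cG$ by dominated convergence. The function $\Gamma_\delta*K$ is absolutely continuous, so by (i) its piecewise affine and piecewise constant interpolations converge to it in $\cG$. Adding a small constant makes the first value nonzero.
\end{proof}

We use the following consequence of generic chaining and the majorizing measure theorem \cite[Theorems~2.2.27 and~2.4.1]{Tal14}. Let $G$ be a centred Gaussian process and $I$ a real process on a finite set $\mathbb{T}$, such that
\begin{equation*}
  \bP(|I_t-I_s|>u)\le2\exp\Big(-\frac{u^2}{2\E[|G_t-G_s|^2]}\Big),\quad s,t\in\mathbb{T},\ u>0 .
\end{equation*}
Then, for each $q>0$ and a constant $C_q$ depending only on $q$,
\begin{equation}\label{eq:Talagrand}
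  \E\Big[\max_{s,t\in\mathbb{T}}|I_t-I_s|^q\Big]\le C_q\,\E\Big[\max_{t\in\mathbb{T}}G_t\Big]^q .
\end{equation}

\begin{proposition}\label{prop:maximal}
  Let $K\in\cG$ and $M=\int_0^\cdot H_s\dd B_s$, where $H$ is progressive with values in $\R^{d\times m}$ and $|H|\le\Lambda$ for a continuous, adapted, nondecreasing process $\Lambda$. Then $K*\d M$ has a continuous modification, and
  \begin{equation}\label{eq:maximal}
    \E[\|K*\d M\|_\infty^p]\le C\|K\|_\cG^p\,\E[\Lambda_T^p],\quad p\in(0,\infty),
  \end{equation}
  where $C$ depends only on $p,d,m$. Moreover, for $u,R>0$,
  \begin{equation}\label{eq:maximal prob}
    \bP(\|K*\d M\|_\infty>u)\le\bP(\Lambda_T>R)+CR\|K\|_\cG/u .
  \end{equation}
\end{proposition}

\begin{proof}
  Arguing by components, we may take $d=m=1$. We first bound the maximum over a finite set $\mathbb{T}\subset[0,T]$ containing $0$. For $j\in\mathbb{Z}$ put
  \begin{equation*}
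    H^j:=H\one_{\{2^{j-1}<\Lambda\le2^j\}},\qquad I^j_t:=\int_0^tK(t-s)H^j_s\dd B_s,\qquad S_j:=\max_{t\in\mathbb{T}}|I^j_t| .
  \end{equation*}
  The process $H^j$ vanishes before $\tau_j:=\inf\{t:\Lambda_t>2^{j-1}\}\wedge T$, and it vanishes outside the event $A_j:=\{\Lambda_T>2^{j-1}\}=\{\tau_j<T\}\in\cF_{\tau_j}$. For $f\in L^2(0,T)$, the exponential supermartingale started at $\tau_j$ gives
  \begin{equation*}
    \E\Big[\one_{A_j}\exp\Big(2^{-j}\int_0^Tf(s)H^j_s\dd B_s\Big)\Big]\le\bP(A_j)\,e^{\|f\|_2^2/2}.
  \end{equation*}
  Hence \eqref{eq:Talagrand} applies to $2^{-j}I^j$ under $\bP(\,\cdot\,|A_j)$, with $G=G^K$. It shows that $\E[S_j^{2p}]\le C2^{2jp}\|K\|_\cG^{2p}\,\bP(A_j)$. As $S_j=0$ outside $A_j$,
  \begin{equation*}
    \max_{t\in\mathbb{T}}|(K*\d M)_t|\le\sum_jS_j\le C\Lambda_T^{1/2}\sup_j2^{-j/2}S_j .
  \end{equation*}
  By the Cauchy--Schwarz inequality, the $p$-th moment of the right-hand side is at most
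  \begin{equation*}
    C\,\E[\Lambda_T^p]^{1/2}\Big(\|K\|_\cG^{2p}\sum_j2^{jp}\,\bP(A_j)\Big)^{1/2}\le C\|K\|_\cG^p\,\E[\Lambda_T^p].
  \end{equation*}
  This proves \eqref{eq:maximal} whenever $K*\d M$ is continuous. Replacing $H$ by $H\one_{\{\Lambda\le R\}}$ in the bound for finite sets proves \eqref{eq:maximal prob} in that case as well.

  Finally, take kernels $K_i$ of bounded variation with $K_i\to K$ in $\cG$. By \eqref{eq:maximal prob}, the continuous processes $K_i*\d M$ converge uniformly in probability. Their limit is a modification of $K*\d M$, because $K_i\to K$ in $L^2$.
\end{proof}

\begin{lemma}\label{lem:moments}
  Let $D_n\to D$ and $p>0$. There is a constant $C$ such that, for all $n$, every solution $X^n$ for $D_n$ satisfies
  \begin{equation}\label{eq:moments}
    \E[\one_A\|X^n\|_\infty^p]\le C\,\E[\one_A(1+|\xi|)^p],\quad A\in\cF_0 .
  \end{equation}
  Lipschitz data have exactly one solution on each set-up. It is strong, and its joint law with $(\xi,B)$ does not depend on the set-up.
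\end{lemma}

\begin{proof}
  By conditioning on $A$ we may assume that $A=\Omega$, and also that $\E[|\xi|^p]<\infty$. Assumption~\ref{ass:convergence}(i) implies
  \begin{equation*}
    \omega(\delta):=\sup_n\Big(\int_0^\delta|K_{\mu,n}(s)|\dd s+\E\Big[\sup_{t\le\delta}|G^{K_{\sigma,n}}_t|\Big]\Big)\to0\quad\text{as }\delta\to0 .
  \end{equation*}
  Let $\tau_R$ be the first time at which $|X^n|\ge R$, and put $\Lambda_t:=1+\sup_{s\le t\wedge\tau_R}|X^n_s|$. Then $\E[\Lambda_T^p]<\infty$. Cut off the integrands in the equation at $\tau_R$, and split both integrals at time $t$. Applying \eqref{eq:maximal} on $[0,T]$ to the first part and on $[t,t+\delta]$ to the second, we get
  \begin{equation*}
    \E[\Lambda_{t+\delta}^p]\le C\,\E[(1+|\xi|)^p]+C\,\E[\Lambda_t^p]+C\omega(\delta)^p\,\E[\Lambda_{t+\delta}^p],
  \end{equation*}
  with $C$ independent of $n,R,t,\delta$. Choose $\delta$ with $C\omega(\delta)^p\le1/2$, iterate, and let $R\to\infty$. This gives \eqref{eq:moments}.

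  For Lipschitz data and bounded $\xi$, the same estimate for differences shows that the Picard map is a contraction, in the norm $\E[\|\cdot\|_\infty^2]^{1/2}$, on the continuous adapted extensions to $[0,t+\delta]$ of a solution on $[0,t]$. Here $\delta$ does not depend on $t$. The remaining assertions follow by Picard iteration and by localization on $\{|\xi|\le R\}$.
\end{proof}

\begin{lemma}\label{lem:limit}
  For $i=1,2$ let $D^i_n\to D$, and let $X^{n,i}$ be solutions for $D^i_n$, with martingale parts $M^{n,i}$, on a set-up that depends only on $n$. Then the laws of $(\xi,B,X^{n,1},M^{n,1},X^{n,2},M^{n,2})$ are tight. Each limit point describes two solutions for $D$ on one set-up, with their martingale parts. If the set-up is fixed and $X^{n,1}\to X$ in probability, then $X$ is a solution for $D$, and $M^{n,1}$ converges in probability to its martingale part.
\end{lemma}

\begin{proof}
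  We omit the index $i$. By \eqref{eq:moments} with $A=\{|\xi|\le R\}$, the variables $\|X^n\|_\infty$ are tight. Hence so are $\|\mu_n(\cdot,X^n)\|_\infty$, $\|\sigma_n(\cdot,X^n)\|_\infty$ and the processes $M^n$. For $K$ of bounded variation, the map $\Psi_K(\xi,x,f):=\xi g+K_\mu*\mu(\cdot,x)+K*\d f$ is continuous, and
  \begin{align*}
    X^n-\Psi_K(\xi,X^n,M^n)&=\xi(g_n-g)+(K_{\mu,n}-K_\mu)*\mu_n(\cdot,X^n)\\
    &\quad+K_\mu*(\mu_n-\mu)(\cdot,X^n)+(K_{\sigma,n}-K)*\d M^n .
  \end{align*}
  The first three terms tend to zero in probability. For the third, note that $\||K_\mu|*f_n\|_\infty\to0$ if the $f_n$ are uniformly bounded and tend to zero in measure. Thus \eqref{eq:maximal prob} gives
  \begin{equation}\label{eq:Psi}
    \limsup_{n\to\infty}\E\big[1\wedge\|X^n-\Psi_K(\xi,X^n,M^n)\|_\infty\big]\to0\quad\text{as }K\to K_\sigma\text{ in }\cG .
  \end{equation}
  By continuity of translations in $L^1$, convolution with $K_\mu$ maps uniformly bounded families to relatively compact sets of continuous functions. So $\Psi_K(\xi,X^n,M^n)$ is tight for each $K$, and by \eqref{eq:Psi} so is $X^n$.

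  Pass to a subsequence along which the whole tuple converges in law. The processes
  \begin{equation*}
    B,\quad M^n,\quad B_tB_t^\top-t\,\mathrm{Id},\quad M^n_tB_t^\top-\int_0^t\sigma_n(s,X^n_s)\dd s,\quad M^n_t(M^n_t)^\top-\int_0^t\sigma_n\sigma_n^\top(s,X^n_s)\dd s,
  \end{equation*}
  multiplied by $\chi(\xi)$ with $\chi\in C_c(\R^d)$, are martingales. By \eqref{eq:moments} they are bounded in $L^2$, uniformly in $n$. Also, $\sigma_n(\cdot,x^n)\to\sigma(\cdot,x)$ in $L^2(0,T)$ whenever $x^n\to x$ uniformly. The corresponding limit processes are therefore martingales in the filtration generated by the whole limit tuple. Consequently, $B$ is a Brownian motion in this filtration, and $M-\int_0^\cdot\sigma(s,X_s)\dd B_s$ is a local martingale with zero quadratic variation. By \eqref{eq:Psi}, $\Psi_K(\xi,X,M)\to X$ in probability as $K\to K_\sigma$. In view of \eqref{eq:maximal prob}, this is \eqref{eq:SVE}.

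  If $X^n\to X$ in probability, then $\sigma_n(\cdot,X^n)\to\sigma(\cdot,X)$ in $L^2(0,T)$ in probability. So $M^n\to\int_0^\cdot\sigma(s,X_s)\dd B_s$, and \eqref{eq:Psi} again shows that $X$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
  Part (i) is contained in Lemma~\ref{lem:limit}. Under pathwise uniqueness, that lemma shows that all limit points in law of a pair of subsequences of $(X^n)$ are concentrated on the diagonal. Hence $(X^n)$ is Cauchy in probability, cf.\ \cite[Lemma~1.1]{GK96}, and its limit is the solution for $D$. Truncating and mollifying $\mu,\sigma$ in $x$ produces Lipschitz data converging to $D$, so a strong solution exists on every set-up. Finally, $\|X^n\|_\infty^p$ is uniformly integrable if $\E[|\xi|^p]<\infty$: apply \eqref{eq:moments} with exponent $p$ on $\{|\xi|>R\}$ and with exponent $2p$ on $\{|\xi|\le R\}$.
\end{proof}

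\section{Proofs of Theorem~\ref{thm:limits}, Theorem~\ref{thm:equivalence} and Corollary~\ref{cor:neural}}\label{app:converse}

Fix continuous data $D$ and a solution $X$ with martingale part $M$. The symbol $[B]$ in a tuple means that $B$ is included if $m\le d$ and omitted otherwise. Paths are regarded as elements of the separable Banach space generated, in the supremum norm, by the continuous functions and the right-continuous dyadic step functions.

Let $\varepsilon\in(0,1)$, and let $R$ satisfy $\bP(\|X\|_\infty>R)<\varepsilon$. The letter $C$ denotes constants that depend only on $C_D$, $d$ and $m$. Choose compactly supported Lipschitz functions $\mu^0,\sigma^0$ on $[0,T]\times\R^d$ that are within $\varepsilon$ of $\mu,\sigma$ for $|x|\le R$ and satisfy $|\mu^0|+|\sigma^0|\le C(1+|x|)$. The main step is the following proposition.

\begin{proposition}\label{prop:simulation}
  There are Lipschitz data $\tilde D=(\tilde g,\tilde K_\mu,\tilde K_\sigma,\tilde\mu,\tilde\sigma)$ with
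  \begin{equation}\label{eq:close}
    \|\tilde g-g\|_\infty+\|\tilde K_\mu-K_\mu\|_1+\|\tilde K_\sigma-K_\sigma\|_\cG+\sup_{t,x}\big(|\tilde\mu-\mu^0|+|\tilde\sigma-\sigma^0|\big)\le C\varepsilon,
  \end{equation}
  whose solution $\tX$ and martingale part $\tM$ are such that the laws of $(\xi,[B],\tX,\tM)$ and $(\xi,[B],X,M)$ have Prokhorov distance at most $C\varepsilon$. The coefficients $\tilde\mu,\tilde\sigma$ have compact support and are continuous except at finitely many times.
\end{proposition}

Its proof takes up the next three subsections. We write $X$ as the state of a linear control system, replace the control by a feedback that uses finitely many discrete observations, and then realize this feedback by an SVE.

\subsection{A linear control system}

Let $\ell\ge1$ bound $|\mu^0|$, $|\sigma^0|$ and their Lipschitz constants with respect to $|t-s|+|x-y|$. Set
\begin{equation*}
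  \theta:=\frac{\varepsilon}{\ell(\ell+1)},\qquad r:=\theta\varepsilon,\qquad K_\theta:=K_\mu/\theta,
\end{equation*}
so that $\theta\ell\le\varepsilon/2\le1/2$. The kernel $K_\theta$ has a resolvent, that is, a function $\Gamma\in L^1(0,T)$ with $\Gamma+K_\theta*\Gamma=K_\theta$, see \cite[Theorem~2.3.1]{GLS90}. The maps $f\mapsto f+K_\theta*f$ and $f\mapsto f-\Gamma*f$ are inverse to each other. Define the continuous adapted process $\alpha^*=(z^*,v^*)$ by
\begin{equation*}
  z^*_t:=X_t+\theta\mu(t,X_t),\qquad v^*_t:=\sigma(t,X_t).
\end{equation*}
Equation \eqref{eq:SVE} reads $X+K_\theta*X=\xi g+K_\theta*z^*+K_\sigma*\d M$. By the stochastic Fubini theorem,
\begin{equation*}
  X=\xi(g-\Gamma*g)+\Gamma*z^*+(K_\sigma-\Gamma*K_\sigma)*\d M .
\end{equation*}
Approximate $g-\Gamma*g$ uniformly by a continuous $\hat g$ with $\hat g(0)\ne0$. Approximate $K_\sigma-\Gamma*K_\sigma$ in $\cG$ by a dyadic step function $\hat K$ whose first value is nonzero. Put
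\begin{equation*}
  \tilde g:=\hat g+K_\theta*\hat g,\qquad\tilde K_\sigma:=\hat K+K_\theta*\hat K,\qquad\Phi(\xi,z,f):=\xi\hat g+\Gamma*z+\hat K*\d f,
\end{equation*}
and $Y^*:=\Phi(\xi,z^*,M)$. The map $\Phi$ is continuous. By Lemma~\ref{lem:kernels} and \eqref{eq:maximal prob}, we can arrange that
\begin{equation*}
  \|\tilde g-g\|_\infty+\|\tilde K_\sigma-K_\sigma\|_\cG\le\varepsilon\quad\text{and}\quad\bP(\|Y^*-X\|_\infty>r)<\varepsilon .
\end{equation*}
On $\{\|X\|_\infty\le R\}$ we have
\begin{equation}\label{eq:zstar}
  \|z^*-X\|_\infty\le\theta(\ell+1)=\varepsilon/\ell,
\end{equation}
so $\mu^0(t,z^*_t)$ and $\sigma^0(t,z_t^*)$ are within $2\varepsilon$ of $\mu(t,X_t)$ and $\sigma(t,X_t)$. Hence, with probability greater than $1-2\varepsilon$, the triple $(Y,z,v)=(Y^*,z^*,v^*)$ satisfies the open condition
\begin{equation}\label{eq:constraint}
  \|Y+\theta\mu^0(\cdot,z)-z\|_\infty<4r,\qquad\|v-\sigma^0(\cdot,z)\|_\infty<4\varepsilon .
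\end{equation}

\subsection{Finite strategies}

Let $N$ be a power of two and $t_k:=kT/N$. Consider a control $\alpha=(z,v)$ that takes an $\cF_{t_k}$-measurable value $\alpha_k=(z_k,v_k)\in\R^d\times\R^{d\times m}$ on $[t_k,t_{k+1})$, $0\le k<N$, where the last interval includes $T$. We associate with it
\begin{equation*}
  M^\alpha:=\int_0^\cdot v_s\dd B_s,\qquad Y:=\Phi(\xi,z,M^\alpha),\qquad O_0:=J(Y_0),\qquad O_k:=Y_{t_k}\quad(1\le k<N).
\end{equation*}
Here $J$ is the inverse of $x\mapsto x-\theta\mu^0(0,x)$. Since $\theta\ell\le1/2$, it is a homeomorphism of $\R^d$ with Lipschitz constant at most $2$. The observation $O_k$ involves only the values $\alpha_0,\dots,\alpha_{k-1}$ of the control.

We call $\alpha$ a \textit{finite strategy} if it takes finitely many values and there is a partition of $\R^d$ into congruent half-open cubes, of side length at most $r$, with the following properties. Almost surely, each $O_k$ lies in the interior of a cube $Q_k$, and $\alpha_k$ is a function of $(Q_0,\dots,Q_k)$.

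\begin{lemma}\label{lem:strategies}
  For all large $N=2^j$ there are finite strategies $\alpha^N$ with $N$ steps such that $(\xi,[B],\alpha^N,M^{\alpha^N})\to(\xi,[B],\alpha^*,M)$ in law.
\end{lemma}

\begin{proof}
  We suppress the dependence on $N$.

  \textit{Step 1: discretization.} Let $\alpha_k$ be a finitely-valued Borel function of $\alpha^*_{t_k}$, such that $v_k$ has rank $\min\{d,m\}$ and $\|\alpha-\alpha^*\|_\infty\to0$ in probability as $N\to\infty$. Then $M^\alpha\to M$ in probability. Since $X_0=\xi g(0)$, the value $\alpha_0$ is a function of $\xi$. Put
  \begin{equation*}
    \Delta_k:=v_k(B_{t_{k+1}}-B_{t_k}),\qquad\Theta_k:=(\xi,\alpha_0,\dots,\alpha_{k-1},\Delta_1,\dots,\Delta_{k-1}),
  \end{equation*}
  and note that $\Delta_0$ is left out of $\Theta_k$.

  \textit{Step 2: removing the extra randomness.} For $1\le k<N$ choose a finitely-valued Borel map $f_k$ such that, for $U$ uniform on $[0,1]$, the law of $f_k(\vartheta,U)$ is the conditional law of $\alpha_k$ given $\Theta_k=\vartheta$. We define a new control $\bar\alpha$, and mark the quantities associated with it by a bar. Let $\bar\alpha_0:=\alpha_0$. Take the coordinate of $\bar\Delta_0$ that belongs to the first nonzero row of $v_0$, and divide it by its conditional standard deviation given $\xi$. The result is a standard normal variable, independent of $\xi$ and of the increments of $B$ after $t_1$. Generate from it independent uniform variables $U_1,\dots,U_{N-1}$, and set $\bar\alpha_k:=f_k(\bar\Theta_k,U_k)$ recursively.

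  The variable $U_k$ is independent of $\bar\Theta_k$. Given $(\Theta_k,\alpha_k)$, the increment $\Delta_k$ is centred Gaussian with covariance $(T/N)v_kv_k^\top$, and the same holds for the barred quantities. By induction, $\bar\Theta_N$ and $\Theta_N$ have the same law. In particular $\|\bar v\|_\infty$ is tight as $N\to\infty$, and so are the processes $M^{\bar\alpha}$. Hence the distance from $M^{\bar\alpha}$ to the polygonal path with increments $0,\bar\Delta_1,\dots,\bar\Delta_{N-1}$ tends to zero in probability. The same is true without bars, and for $B$ and its increments. If $m\le d$, then $v_k$ is injective, and $B_{t_{k+1}}-B_{t_k}$ is the same function of $(v_k,\Delta_k)$ as of $(\bar v_k,\bar\Delta_k)$. We conclude that $(\xi,[B],\bar\alpha,M^{\bar\alpha})\to(\xi,[B],\alpha^*,M)$ in law.

  \textit{Step 3: discrete observations.} For large $N$, the kernel $\hat K$ has a constant value $\hat K_i$ on $[t_i,t_{i+1})$, and
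  \begin{equation*}
    \bar Y_{t_k}=\xi\hat g(t_k)+(\Gamma*\bar z)_{t_k}+\sum_{i<k}\hat K_{k-1-i}\bar\Delta_i .
  \end{equation*}
  As $\hat g(0)\ne0$ and $\hat K_0\neq0$, we can recover $\xi,\bar\alpha_0,\bar\Delta_0,\bar\alpha_1,\dots,\bar\Delta_{k-1},\bar\alpha_k$ successively from $\bar O_0,\dots,\bar O_k$. So $\bar\alpha_k=\psi_k(\bar O_0,\dots,\bar O_k)$ for Borel maps $\psi_k$ with values in a finite set $\mathcal{A}$.

  There are finitely many deterministic $\mathcal A$-valued controls. Translate the dyadic partitions of $\R^d$ by a common vector such that, almost surely, no observation of any of these controls lies on the boundary of a cube. The same is then true for every random $\mathcal{A}$-valued control. The translated partitions are nested and generate the Borel sets. For a fine enough partition, there are thus $\mathcal{A}$-valued maps $\psi_k'$, constant on products of cubes, such that $\psi'_k(\bar O_0,\dots,\bar O_k)=\bar\alpha_k$ for all $k$ with probability at least $1-1/N$. On that event, the finite strategy defined recursively by the maps $\psi'_k$ coincides with $\bar\alpha$, and so do the associated martingales.
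\end{proof}

By Lemma~\ref{lem:strategies}, the continuity of $\Phi$ and of the paths of $z^*$, and the portmanteau theorem, we can fix a finite strategy $\alpha=(z,v)$ with two properties. First,
\begin{equation}\label{eq:Prokhorov}
  \text{the laws of $(\xi,[B],z,M^\alpha)$ and $(\xi,[B],z^*,M)$ have Prokhorov distance at most $\varepsilon$.}
\end{equation}
Second, \eqref{eq:constraint} and $\max_k|z_k-z_{k-1}|\le r$ hold on an event $E$ with $\bP(E)>1-3\varepsilon$. We shrink $E$, keeping this strict inequality, so that only finitely many sequences $(Q_0,\dots,Q_{N-1})$ occur on $E$, and so that on $E$ each $O_k$ has distance at least $4\kappa$ from the complement of $Q_k$, for some $\kappa\in(0,r)$.

Let $2h\le r$ be the side length of the cubes, and let $\cH_k$ be the finite set of \textit{histories} $\iota=(Q_0,\dots,Q_k)$ that occur on $E$. For $\iota\in\cH_k$, let $(z_\iota,v_\iota)$ be the corresponding value of $\alpha_k$, and $q_\iota$ the centre of $Q_k$. For $k\ge1$, let $\iota^-\in\cH_{k-1}$ be $\iota$ without its last entry. If $\iota\in\cH_k$ is the history that occurs, then on $E$
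\begin{equation}\label{eq:margin}
  |O_k-q_\iota|\le h-4\kappa .
\end{equation}

\subsection{Realization by a Volterra equation}

\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
  \textit{Step 1: the data.} We have already chosen $\tilde g$ and $\tilde K_\sigma$. Put $\kappa':=\kappa/(4+4\|\Gamma\|_1)$. To each history $\iota\in\bigcup_k\cH_k$ assign a point $x_\iota\in\ball(z_\iota,\kappa')$, such that these points are pairwise distinct and none is the centre of a cube. Choose $\delta\in(0,\kappa']$ such that the balls $\ball(x_\iota,2\delta)$ are disjoint. Let $\chi\colon\R^d\to[0,1]$ be Lipschitz, equal to one on $\ball(0,1)$ and zero outside $\ball(0,2)$. For $t\in[t_k,t_{k+1})$ set
  \begin{equation*}
    \tilde\sigma(t,x):=\sigma^0(t,x)+\sum_{\iota\in\cH_k}\chi\Big(\frac{x-x_\iota}{\delta}\Big)\big(v_\iota-\sigma^0(t,x)\big).
  \end{equation*}
  By \eqref{eq:constraint}, $|\tilde\sigma-\sigma^0|\le4\varepsilon+3\ell\kappa'\le5\varepsilon$. Our aim is to keep the solution in $\ball(x_\iota,\delta)$, where $\iota$ is the current history, at almost all times.

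  We use three further parameters, chosen in this order: a small $b\in(0,1)$; a small $a>0$ with $b/(2a)\in\N$; and a large $\lambda$. Every smallness condition below is met by choosing them in this order. Put
  \begin{equation*}
    \tau:=a/\lambda,\qquad\eta:=45ar,\qquad e_\lambda(t):=\lambda e^{-\lambda(t-\tau)}\one_{\{t\ge\tau\}},\qquad\tilde K_\mu:=\theta e_\lambda+K_\mu*e_\lambda .
  \end{equation*}
  Then $\|\tilde K_\mu-K_\mu\|_1\le\theta+o(1)$ as $\lambda\to\infty$. We only use values of $\lambda$ for which $T/N$ is a multiple of $2\tau$, and call the intervals $[2j\tau,2(j+1)\tau)$ \textit{periods}. Let $\tilde\mu:=\mu^0+w$, where
  \begin{equation*}
    w(t,x):=\begin{cases}\varphi_j(x)/(\theta a)&\text{on the first half of the $j$-th period},\\0&\text{on its second half}.\end{cases}
  \end{equation*}
  The functions $\varphi_j\colon\R^d\to\R^d$ are specified in Step~4. They are deterministic, Lipschitz, compactly supported and bounded by $20\eta$. Hence $|w|\le900\varepsilon$, and \eqref{eq:close} holds for large $\lambda$.

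  \smallskip
  \textit{Step 2: slow and fast parts.} Let $\tX$ be the solution for these data, with martingale part $\tM$. Put $V:=\theta e_\lambda*\tilde\mu(\cdot,\tX)$ and $\tY:=\tX-V$. Then
  \begin{equation}\label{eq:slow}
    \tY=\xi\tilde g+K_\theta*V+\tilde K_\sigma*\d\tM,\qquad\text{and therefore}\qquad\tY=\Phi(\xi,\tX,\tM).
  \end{equation}
  For the second identity, insert $V=\tX-\tY$ and apply $f\mapsto f-\Gamma*f$. Moreover, $V=0$ on $[0,\tau]$, and
  \begin{equation}\label{eq:fast}
    V'_t=\lambda\big(-V_t+\theta\tilde\mu(t-\tau,\tX_{t-\tau})\big)\quad\text{for almost all }t>\tau .
  \end{equation}
  With $S:=\ell+900$ we have $|V|\le\theta S$ and $|V'|\le2\lambda\theta S$. For $\tau\le s\le t$, equation \eqref{eq:fast} gives
  \begin{equation}\label{eq:motion}
    \tX_t-\tX_s=\tY_t-\tY_s+\lambda\int_s^tF_u\dd u+\lambda\theta\int_{s-\tau}^{t-\tau}w(u,\tX_u)\dd u,
  \end{equation}
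  where $F_u:=\tY_u-\tX_u+\theta\mu^0(u-\tau,\tX_{u-\tau})$.

  Since $V$ and $\tilde\sigma$ are bounded uniformly in $\lambda$, and $\tilde K_\sigma*\d\tM=\hat K*\d\tM+K_\theta*(\hat K*\d\tM)$, the first identity in \eqref{eq:slow} shows that the processes $\tY$ are tight as $\lambda\to\infty$. Let $E_\lambda$ be the part of $E$ on which $|\tY_t-\tY_s|\le ar$ whenever $|t-s|\le\lambda^{-1/2}$. Then $\bP(E\setminus E_\lambda)\to0$. On $E_\lambda$, for large $\lambda$,
  \begin{equation}\label{eq:crude}
    |\tX_t-\tX_s|\le c_1a\quad\text{if }|t-s|\le2\tau,\qquad\text{where }c_1:=r+4\theta S .
  \end{equation}
  We require
  \begin{equation}\label{eq:small}
    2\eta+c_1a\le\delta,\qquad4\eta\le b\kappa,\qquad\tau\le r .
  \end{equation}
  In particular $2\eta+c_1a\le r$. Noting that $\tY_0=Y_0$, we define the stopping time
  \begin{equation*}
    \zeta:=\inf\{t:|\tY_t-Y_t|\ge\kappa\}\wedge T .
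  \end{equation*}
  In Steps 3 and 4 we argue pathwise, on $E_\lambda$ and up to time $\zeta$.

  \smallskip
  \textit{Step 3: one period.} Suppose that a period starts at a time $s\in[t_k,t_{k+1})$, $s>0$, and that
  \begin{equation}\label{eq:near}
    |\tX_s-z_k|\le10r .
  \end{equation}
  For $u$ in this period, $\tX_u$ and $\tX_{u-\tau}$ are within $11r$ of $z_k$ by \eqref{eq:crude}. So \eqref{eq:constraint} yields
  \begin{align*}
    |F_u|&\le|\tY_u-Y_u|+|Y_u+\theta\mu^0(u,z_k)-z_k|+|z_k-\tX_u|+\theta\ell\big(\tau+|\tX_{u-\tau}-z_k|\big)\\
    &\le r+4r+11r+6r=22r .
  \end{align*}
  Let $\varphi$ be the function used in this period. Since $w$ vanishes on $[s-\tau,s)$, we obtain from \eqref{eq:motion} that
  \begin{equation}\label{eq:period}
    \Big|\tX_t-\tX_s-\frac1\tau\int_s^{s\vee(t-\tau)}\varphi(\tX_u)\dd u\Big|\le ar+44ar=\eta,\quad t\in[s,s+2\tau].
  \end{equation}
  In particular, $\tX$ stays in $\ball(\tX_s,\eta)$ during the first half of the period.

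  Let $\clip$ truncate each coordinate of a vector to $[-20\eta,20\eta]$. We say that the period \textit{steers} a compact set $A$ \textit{to} a point $p$ if $\varphi(x)=\clip(p-x)$ on $A$. Using cut-off functions, one period can steer finitely many disjoint compact sets to prescribed points, with $\varphi$ as required in Step~1. Suppose that $A$ is steered to $p$ and contains $\ball(\tX_s,\eta)$. As $\clip$ is $1$-Lipschitz, \eqref{eq:period} shows that $\tX_{s+2\tau}$ is within $2\eta$ of $\tX_s+\clip(p-\tX_s)$. Therefore
  \begin{equation}\label{eq:steer}
    |\tX_{s+2\tau}-p|\le\big(|\tX_s-p|-20\eta\big)^++2\eta .
  \end{equation}

  \smallskip
  \textit{Step 4: updating the stored history.} For $\iota\in\cH_k$ define the ball $A_\iota:=\ball(p_\iota,\rho_k)$ by
  \begin{align*}
    p_\iota&:=q_\iota,&\rho_0&:=h-\kappa,&&\text{if }k=0,\\
    p_\iota&:=x_{\iota^-}+b\big(q_\iota+\theta\mu^0(t_k,x_{\iota^-})-x_{\iota^-}\big),&\rho_k&:=b(h-\kappa),&&\text{if }k\ge1 .
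  \end{align*}
  Take $b$ so small that $A_\iota\subset\ball(x_{\iota^-},\delta)$ whenever $k\ge1$. For fixed $k$, the balls $A_\iota$ are then disjoint, because those with the same $\iota^-$ are images of disjoint cubes under one homothety. Moreover, the points $p_\iota$ and $x_\iota$, $\iota\in\cH_k$, are all distinct. They do not depend on $a$, so we may assume that they are more than $14\eta$ apart. We have $\rho_k\ge3\eta$, since $h\ge4\kappa$. Finally,
  \begin{equation}\label{eq:A near}
    A_\iota\cup\{x_\iota\}\subset\ball(z_\iota,9r).
  \end{equation}
  For $k\ge1$ this follows from $|z_\iota-z_{\iota^-}|\le r$. For $k=0$ it follows from $A_\iota\subset Q_0$ and from $|O_0-z_0|=|J(Y_0)-J(z_0-\theta\mu^0(0,z_0))|\le8r$ on $E$.

  We divide $[t_k,t_{k+1})$ into four phases. The functions $\varphi_j$ are prescribed for all histories in $\cH_k$ at once. In the estimates, $\iota$ is the history that actually occurs. For $k\ge1$ we assume inductively that
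  \begin{equation}\label{eq:induction}
    |\tX_{t_k}-x_{\iota^-}|\le2\eta .
  \end{equation}
  The number of periods in the first three phases will not depend on $\lambda$. So for large $\lambda$ these phases end before $t_k+\lambda^{-1/2}<t_{k+1}$.

  \smallskip
  \textit{Phase 1: reading the observation.} Let $\varphi_j=0$ for $\lceil a^{-2}\rceil$ periods if $k=0$, and for $b/(2a)$ periods if $k\ge1$. We claim that, at the end $t'$ of this phase,
  \begin{equation}\label{eq:read}
    |\tX_{t'}-p_\iota|\le\rho_k-\eta .
  \end{equation}

  Let $k=0$, and put $V^*:=O_0-Y_0=\theta\mu^0(0,O_0)$. Then $|V^*|\le1$ and $\tX_t-O_0=(\tY_t-\tY_0)+(V_t-V^*)$. For $t\in[\tau,t']$, it follows from \eqref{eq:crude} that
  \begin{equation*}
    |\theta\mu^0(t-\tau,\tX_{t-\tau})-V^*|\le\tfrac12\big(\lambda^{-1/2}+2c_1a+|V_t-V^*|\big).
  \end{equation*}
  Variation of constants in \eqref{eq:fast} and Gr\"onwall's lemma give $|V_t-V^*|\le e^{-\lambda(t-\tau)/2}+\lambda^{-1/2}+2c_1a$. As $\lambda(t'-\tau)\ge1/a$, we get
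  \begin{equation*}
    |\tX_{t'}-O_0|\le e^{-1/(2a)}+\lambda^{-1/2}+3c_1a\le2\kappa
  \end{equation*}
  for small $a$ and large $\lambda$. Together with \eqref{eq:margin} and $\eta\le\kappa$, this proves \eqref{eq:read}.

  Let $k\ge1$. By \eqref{eq:induction} and \eqref{eq:crude}, we have $|\tX_u-x_{\iota^-}|\le c_2b$ on $[t_k-\tau,t']$, where $c_2:=45r+c_1$. Put $F^*:=O_k+\theta\mu^0(t_k,x_{\iota^-})-x_{\iota^-}$. For $u\in[t_k,t']$ we have $|\tY_u-O_k|\le ar+\kappa$, and so
  \begin{equation*}
    |F_u-F^*|\le\kappa+ar+2c_2b+\lambda^{-1/2}\le2\kappa
  \end{equation*}
  for small $b$ and large $\lambda$. Since $\lambda(t'-t_k)=b$, equation \eqref{eq:motion} shows that $\tX_{t'}$ is within $2\eta+ar+2b\kappa$ of the point $x_{\iota^-}+bF^*=p_\iota+b(O_k-q_\iota)$. By \eqref{eq:margin} and \eqref{eq:small},
  \begin{equation*}
    |\tX_{t'}-p_\iota|\le b(h-2\kappa)+3\eta\le\rho_k-\eta .
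  \end{equation*}

  \smallskip
  \textit{Phase 2: contraction.} For $\lceil\rho_k/\eta\rceil$ periods, steer each $A_\iota$ to $p_\iota$. If a period starts at a distance $y\le\rho_k-\eta$ from $p_\iota$, then \eqref{eq:near} holds by \eqref{eq:A near}, and by \eqref{eq:steer} it ends at distance at most $\max\{y-18\eta,2\eta\}\le\rho_k-\eta$. So this phase ends with $\tX$ within $2\eta$ of $p_\iota$.

  \smallskip
  \textit{Phase 3: transport.} There are sequences $y^0_\iota=p_\iota,y_\iota^1,\dots,y^n_\iota=x_\iota$, $\iota\in\cH_k$, of a common length and lying on the segments $[p_\iota,x_\iota]$, such that
  \begin{equation*}
    |y^{i+1}_\iota-y^i_\iota|\le15\eta\qquad\text{and}\qquad|y^i_\iota-y^i_{\iota'}|\ge7\eta\quad\text{for }\iota\ne\iota' .
  \end{equation*}
  To see this, move one point at a time while the others rest at an end of their segments. The open balls of radius $7\eta$ around the resting points are disjoint and do not contain the ends of the segment in use. Removing them from this segment leaves gaps of length at most $14\eta$, over which the moving point jumps. This works for $d=1$ as well.

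  For $i=0,\dots,n-1$, use one period to steer the disjoint balls $\ball(y_\iota^i,3\eta)$ to the points $y_\iota^{i+1}$. If this period starts within $2\eta$ of $y^i_\iota$, then \eqref{eq:near} holds by \eqref{eq:A near} and convexity, and by \eqref{eq:steer} it ends within $2\eta$ of $y_\iota^{i+1}$. So this phase ends with $\tX$ within $2\eta$ of $x_\iota$.

  \smallskip
  \textit{Phase 4: holding.} Until time $t_{k+1}$, steer each $\ball(x_\iota,3\eta)$ to $x_\iota$. As in Phase~3, every period starts and ends within $2\eta$ of $x_\iota$. This proves \eqref{eq:induction} for $k+1$. By \eqref{eq:crude} and \eqref{eq:small}, we have $\tX_t\in\ball(x_\iota,\delta)$ throughout this phase.

  \smallskip
  \textit{Step 5: removing the stopping time.} Let $\mathcal{T}_\lambda$ be the union of the Phases 1--3 over all $k$. It is a deterministic set of measure $O(1/\lambda)$. We have shown that, on $E_\lambda$,
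  \begin{equation}\label{eq:tracking}
    |\tX_t-z_t|\le2\kappa'\quad\text{and}\quad\tilde\sigma(t,\tX_t)=v_t\qquad\text{for }t\in[0,\zeta]\setminus\mathcal{T}_\lambda .
  \end{equation}
  In addition, on $E$ and for all $t\le\zeta$,
  \begin{equation}\label{eq:uniform}
    |\tX_t-z_t|\le|V_t|+|\tY_t-Y_t|+|Y_t-z_t|\le\theta S+5r+\theta\ell\le C\varepsilon .
  \end{equation}
  By \eqref{eq:tracking}, the quadratic variation of $\tM-M^\alpha$ at time $\zeta$ is $O(1/\lambda)$, uniformly on $E_\lambda$. A real continuous local martingale $L$ with $L_0=0$ satisfies $\bP(\sup_{t\le\zeta}|L_t|\ge u,\ \langle L\rangle_\zeta\le y)\le y/u^2$. Hence $\one_{E_\lambda}\sup_{t\le\zeta}|\tM_t-M_t^\alpha|\to0$ in probability as $\lambda\to\infty$.

  By \eqref{eq:slow}, $\tY-Y=\Gamma*(\tX-z)+\hat K*\d(\tM-M^\alpha)$. Using \eqref{eq:tracking}, \eqref{eq:uniform} and \eqref{eq:BV}, we find on $E_\lambda$ that
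  \begin{equation*}
    |\tY_\zeta-Y_\zeta|\le2\kappa'\|\Gamma\|_1+C\big\||\Gamma|*\one_{\mathcal{T}_\lambda}\big\|_\infty+|\hat K|_{BV}\sup_{t\le\zeta}|\tM_t-M^\alpha_t| .
  \end{equation*}
  The first term is at most $\kappa/2$, and the other two tend to zero in probability on $E_\lambda$. On $\{\zeta<T\}$ the left-hand side equals $\kappa$. Therefore $\bP(E_\lambda\cap\{\zeta<T\})\to0$. For large $\lambda$ we thus have $\|\tX-z\|_\infty\le C\varepsilon$ and $\|\tM-M^\alpha\|_\infty\le\varepsilon$ with probability at least $1-4\varepsilon$. Combining this with \eqref{eq:Prokhorov} and \eqref{eq:zstar} completes the proof.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
  We approximate the data $\tilde D$ of Proposition~\ref{prop:simulation} by neural data. Multiplying $\tilde\mu-\mu^0$ and $\tilde\sigma-\sigma^0$ by cut-off functions of $t$ that vanish near the times of discontinuity makes the coefficients continuous, and changes them only on a set of times of small measure. The resulting functions have compact support, so they are uniform limits on $[0,T]\times\R^d$ of continuous piecewise affine functions with finitely many pieces. Functions of this kind also approximate $\tilde g$, $\tilde K_\mu$ and $\tilde K_\sigma$ in the respective norms, see Lemma~\ref{lem:kernels}(iii).

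  Every such function is a ReLU network \cite[Theorem~2.1]{ABMM18}. The functions $x\mapsto x/(1+e^{-jx})$, $j\in\N$, are rescalings of LipSwish. They have bounded Lipschitz constants and converge to $x^+$ uniformly on $\R$. So each ReLU network is a uniform limit, on the whole space, of LipSwish networks with bounded Lipschitz constants. For kernels, this implies convergence in $\cG$ by Lemma~\ref{lem:kernels}(i).

  For either activation, we obtain neural data that converge to $\tilde D$ in the sense of Assumption~\ref{ass:convergence} and satisfy \eqref{eq:close} with $C+1$ in place of $C$. Since $\tilde D$ is Lipschitz, their solutions and martingale parts converge in probability to $\tX$ and $\tM$, by Theorem~\ref{thm:stability} and Lemma~\ref{lem:limit}. Hence both estimates of Proposition~\ref{prop:simulation} can be achieved with neural data. It remains to let $\varepsilon\to0$ and $R\to\infty$.
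\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
  In both versions, (a) implies (b) by Theorem~\ref{thm:stability}, and (b) implies (c). If (c) holds, then the limit does not depend on the sequence $(D_n)$, since two sequences can be interlaced. In the version for laws, Theorem~\ref{thm:limits} now gives (a).

  In the pathwise version, the common limit $X^0$ is a strong solution for $D$, and the martingale parts converge to its martingale part $M^0$, by Lemmas~\ref{lem:moments} and~\ref{lem:limit}. Write $X^0=f(\xi,B)$ with a Borel map $f$. By Theorem~\ref{thm:limits}, the triple $(\xi,X,M)$ has the law of $(\xi,X^0,M^0)$ for every solution $X$. It suffices to show that the law of $(\xi,B,X)$ is also the same for all solutions, because then every solution equals $f(\xi,B)$.

  For this we follow Cherny \cite{Che02}. Given a solution, extend its set-up by an independent $m$-dimensional Brownian motion $B'$. Write $\sigma_t:=\sigma(t,X_t)$, let $P_t$ be the orthogonal projection onto $(\ker\sigma_t)^\perp$, and put
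  \begin{equation*}
    W^1:=\int_0^\cdot P_s\dd B_s+\int_0^\cdot(\mathrm{Id}-P_s)\dd B'_s,\qquad W^2:=\int_0^\cdot(\mathrm{Id}-P_s)\dd B_s+\int_0^\cdot P_s\dd B'_s .
  \end{equation*}
  By L\'evy's theorem, $(W^1,W^2)$ is a $2m$-dimensional $(\cF_t)$-Brownian motion. So $W^2$ is independent of $\xi$, and $W^1$ remains a Brownian motion when the whole path of $W^2$ is added to $\cF_0$. Moreover, $M=\int_0^\cdot\sigma_s\dd W^1_s$. Hence, for each event $A$ of positive probability determined by $W^2$, the process $X$ is a solution under $\bP(\,\cdot\,|A)$, with noise $W^1$, initial law $\nu$ and martingale part $M$. The law of $(\xi,X,M)$ under $\bP(\,\cdot\,|A)$ therefore does not depend on $A$. This means that $(\xi,X,M)$ is independent of $W^2$, and so the law of $(\xi,X,M,W^2)$ is the same for all solutions.

  Let $S^j_t:=\sigma_t^\top(\sigma_t\sigma_t^\top+j^{-1}\mathrm{Id})^{-1}$. Then $S^j_t\sigma_t\to P_t$ boundedly, so
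  \begin{equation*}
    B=\lim_{j\to\infty}\Big(\int_0^\cdot S^j_s\dd M_s+\int_0^\cdot(\mathrm{Id}-S^j_s\sigma_s)\dd W^2_s\Big)\quad\text{in probability}.
  \end{equation*}
  The integrands are continuous functions of $(s,X_s)$, so the integrals are limits in probability of Riemann sums. The law of $(\xi,X,M,W^2)$ thus determines that of $(\xi,B,X)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neural}]
  Let $L$ append $d_h-d$ zero coordinates, and let $\Pi$ delete them. Then $LX$ is a solution in dimension $d_h$ with initial variable $L\xi$ and coefficients $L\mu(t,\Pi x)$ and $L\sigma(t,\Pi x)$. Let $Z^n$ be the approximations of $LX$ given by Theorem~\ref{thm:limits}. As in the proof of Theorem~\ref{thm:stability}, the variables $\|Z^n\|_\infty^p$ are uniformly integrable. This proves (i).

  In (ii), a limit in probability of outputs is adapted to the augmented filtration of $(\xi,B)$, so the condition is necessary. Conversely, let $X=f(\xi,B)$ be strong. Since $m\le d_h$, we may assume that $(\xi,B,\Pi Z^n)\to(\xi,B,X)$ in law. For every continuous map $f'$ with values in $C([0,T];\R^d)$, the triangle inequality then gives
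  \begin{equation*}
    \limsup_{n\to\infty}\E\big[1\wedge\|\Pi Z^n-X\|_\infty\big]\le2\,\E\big[1\wedge\|f(\xi,B)-f'(\xi,B)\|_\infty\big].
  \end{equation*}
  The right-hand side can be made arbitrarily small. So $\Pi Z^n\to X$ in probability, and in $L^p$ by uniform integrability.
\end{proof}

\end{document}
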